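\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\nF}[1]{\|#1\|_{\rm F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PK}{\mathcal P_K}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\hX}{\widehat X}
\newcommand{\hL}{\widehat\Lambda}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Global Optimality of ADMM for Bounded Projection Matrix Approximation in Community Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bounded projection matrix approximation is a nonconvex approach to community detection. Zhai, Chen and Sun solve it with a penalty of weight $\lambda$ and the alternating direction method of multipliers (ADMM), and prove that limit points are stationary. This paper shows that, in balanced stochastic block models with degrees of order at least $\log^3n$, the same algorithm converges linearly from the spectral initialization to the unique global minimizer. This holds for all $\lambda>0$ at once, although for large $\lambda$ there are exponentially many other fixed points. For logarithmic degrees, down to the information-theoretic limit and with a constant added to the similarities, we also find the sharp threshold on the ADMM parameter below which every initialization succeeds.
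\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ommunity} detection asks for a partition of $n$ nodes into $K$ groups that explains a similarity matrix $A$. Spectral clustering approximates $A$ by an element of $\PK$, the set of rank-$K$ orthogonal projection matrices. When all groups have size $m=n/K$, the projection matrix of the true partition also lies in the box $\cB=\{X:0\le X_{ij}\le1/m\}$. To use this information, Zhai, Chen and Sun \cite{zcs} introduced the relaxed bounded projection matrix approximation problem
\begin{equation}\label{prob}
\min_{X\in\PK}F(X)=\nF{A-X}^2+\phi(X),\qquad \phi(X)=\lambda\dist(X,\cB)^2 .
\end{equation}
Their main theorem says that every limit point of ADMM with parameter $\rho=4\lambda$ satisfies the KKT conditions. Their experiments start from the spectral projection and take $\lambda$ as large as $10^8$.

For large $\lambda$, the KKT conditions say little. As we show in Section \ref{sec:conv}, \emph{every} balanced partition then has a KKT point next to it. The question is which of these points the algorithm selects, and how fast. This paper gives two answers for balanced stochastic block models (SBM).
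\begin{itemize}
\item[1)] Suppose that the signal strength $\mu$ is comparable to the degrees and at least $C_0\log^3n$. For all $\lambda>0$, the spectrally initialized ADMM with $\rho=4\lambda$ converges to the unique global minimizer of \eqref{prob}. The squared error after $k$ steps is at most $C\max\{4\lambda/(4\lambda+\mu),1/5\}^k$ (Theorem \ref{thm1}).
\item[2)] Suppose that the degrees are logarithmic, that the model is above the exact recovery threshold, and that a constant is added to the entries of $A$. There is an explicit $t^*$ such that every initialization leads to the global minimizer, for all $\lambda$, if $\rho\le(2t^*-\epsilon)\log n$. This fails for $\rho\ge(2t^*+\epsilon)\log n$ and $\lambda\ge n\log^2n$ (Theorem \ref{thm2}).
\end{itemize}
In both cases the minimizer recovers the communities exactly once $\lambda\ge Cn\log n$. Unlike the theorem of \cite{zcs}, these results do not concern arbitrary $A$. Some assumption is to be expected, since the limit $\lambda\to\infty$ of \eqref{prob} contains minimum bisection. We do not claim that the power $\log^3n$ is optimal.

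\subsection{Related Work}

General results on nonconvex ADMM \cite{lp,tp} extend \cite{zcs} to all $\rho>2\lambda$ and give convergence of the whole sequence. Other entrywise penalties are treated in \cite{rpma}, and nonsmooth terms in \cite{lycm}. All of these conclude with stationarity. Liang and Zhai \cite{lz} study the critical points for twice differentiable penalties when $\lambda$ is small relative to the eigengap of $A$. Another line of work reaches global optima through a tight convex relaxation or restricted convexity \cite{sc,bs,fg}, and our Lemmas \ref{dual} and \ref{contract} are tools of this kind. The closest result is that of Fisher and Garber \cite{fg}. Assuming an eigengap $\gamma$ at the optimum, they prove linear convergence of gradient methods on $\PK$ within a radius that is $O(\gamma/\lambda)$ for \eqref{prob}. This ball shrinks to a point as $\lambda$ grows, so Theorem \ref{thm1} must control the trajectory outside it. Finally, the exact recovery threshold \cite{as} is attained by semidefinite programming \cite{hwx,pw} and by a suitably initialized projected power method \cite{wlzs}. Our contribution concerns the behavior of ADMM, and that statistical threshold is not new.

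\section{Bounded Projection Matrix Approximation}

This section recalls the algorithm and prepares two deterministic tools. Throughout, $K\ge2$ is fixed, $n=Km$, $L=\log n$, and all matrix variables are symmetric. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the sum of absolute entries, $J$ for the all-ones matrix, and $\Pi$ for the projection onto $\cB$. Distances are in Frobenius norm.

A partition into sets $S_1,\dots,S_K$ of size $m$, with indicator vectors $\one_u$, has the \emph{partition matrix} $P=m^{-1}\sum_u\one_u\one_u^\top\in\PK\cap\cB$. Put $P^\perp=I-P$. To \emph{round} $X$, we place $i$ and $j$ together when $\|X(e_i-e_j)\|<(2m)^{-1/2}$. Distinct columns of $P$ are $\sqrt{2/m}$ apart, so rounding returns the partition of $P$ whenever $\nF{X-P}^2<1/(8m)$.

Let $\gap(M)$ be the difference between the $K$-th and $(K+1)$-th largest eigenvalues of $M$. A \emph{leading projection} of $M$ is a maximizer $Z$ of $\ip M\cdot$ over $\PK$. Such a $Z$ is also a leading projection of $M-\gap(M)Z$, and $\ip Z{Z-X}=\frac12\nF{Z-X}^2$ for $X\in\PK$. This gives the curvature inequality of \cite{vclr}:
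\begin{equation}\label{curv}
\ip M{Z-X}\ge\tfrac12\gap(M)\nF{Z-X}^2,\qquad X\in\PK .
\end{equation}

\subsection{The Penalty and Its Dual}

The penalty is convex, with gradient $\nabla\phi(X)=2\lambda(X-\Pi X)$ and conjugate $\phi^*(\Lambda)=\max_{Y\in\cB}\ip\Lambda Y+\nF\Lambda^2/(4\lambda)$. Given a partition matrix $P$, define
\[
D(\Lambda)=\max_{X\in\PK}\ip{2A-\Lambda}{X-P}+\max_{Y\in\cB}\ip\Lambda{Y-P}.
\]
Both terms are nonnegative. Say that $\Lambda_{ij}$ has the \emph{wrong sign} if it is negative and $i,j$ share a group, or positive and they do not. The second term is $1/m$ times the sum of $|\Lambda_{ij}|$ over such entries. Let
\begin{equation}\label{hat}
\hL=\argmin_\Lambda\Big\{D(\Lambda)+\frac{\nF\Lambda^2}{4\lambda}\Big\},\qquad\gamma=\gap(2A-\hL).
\end{equation}
Changing $P$ only adds a constant to $D$, so $\hL$ does not depend on $P$.

\begin{lemma}\label{dual}
If $\gamma>0$, the leading projection $\hX$ of $2A-\hL$ is the unique global minimizer of \eqref{prob}. Moreover, $\hL=\nabla\phi(\hX)$ and $\gamma\nF{\hX-P}^2\le2D(\hL)$.
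\end{lemma}
\begin{proof}
The function $M\mapsto\max_{X\in\PK}\ip MX$ has gradient $\hX$ at $2A-\hL$, because the maximizer is unique. Optimality in \eqref{hat} therefore reads $\hX\in\partial\phi^*(\hL)$, that is, $\hL=\nabla\phi(\hX)$. By convexity of $\phi$ and \eqref{curv},
\[
F(X)-F(\hX)\ge\ip{2A-\hL}{\hX-X}\ge\tfrac\gamma2\nF{X-\hX}^2,\qquad X\in\PK.
\]
For $X=P$, the middle term is at most $D(\hL)$.
\end{proof}

\subsection{Algorithm}

Let $\mathcal L_\rho(X,Y,\Lambda)=\nF{A-X}^2+\phi(Y)+\ip\Lambda{X-Y}+\frac\rho2\nF{X-Y}^2$. The ADMM of \cite{zcs} is
\begin{equation}\label{admm}
\begin{aligned}
X^{k+1}&=\text{a leading projection of }W^k=2A+\rho Y^k-\Lambda^k,\\
Y^{k+1}&=\argmin_Y\mathcal L_\rho(X^{k+1},Y,\Lambda^k),\\
\Lambda^{k+1}&=\Lambda^k+\rho(X^{k+1}-Y^{k+1}).
\end{aligned}
\end{equation}
The last two updates give $\Lambda^k=\nabla\phi(Y^k)$ for $k\ge1$. When $\rho=4\lambda$, the sequence $\mathcal L_\rho(X^k,Y^k,\Lambda^k)$, $k\ge1$, is nonincreasing \cite[Lemma 2]{zcs}. The next lemma reduces convergence to a bound on $\gap(W^k)$.

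\begin{lemma}\label{contract}
Let $\gamma>0$ and $E_k=\rho^2\nF{Y^k-\hX}^2+(1+\rho/\lambda)\nF{\Lambda^k-\hL}^2$. If $\gap(W^k)+\gamma\ge\Gamma>0$, then
\[
E_{k+1}\le\max\Big\{\frac\rho\Gamma,\frac\lambda{\lambda+\rho}\Big\}E_k,\qquad\nF{X^{k+1}-\hX}^2\le\frac{8E_k}{\Gamma^2}.
\]
\end{lemma}
\begin{proof}
Put $x=X^{k+1}-\hX$, $y=Y^k-\hX$ and $l=\Lambda^k-\hL$. Apply \eqref{curv} to $W^k$ and to $2A+\rho\hX-\hL$, whose gap is $\rho+\gamma$. Adding the results gives $\ip{\rho y-l}x\ge\frac12(\rho+\Gamma)\nF x^2$, which implies the second claim. Since $\nabla\phi$ is $1/(2\lambda)$-cocoercive,
\begin{align*}
E_{k+1}&\le\nF{\rho(Y^{k+1}-\hX)+\Lambda^{k+1}-\hL}^2=\nF{\rho x+l}^2\\
&\le\nF l^2+2\rho^2\ip yx-\rho\Gamma\nF x^2\le\nF l^2+(\rho/\Gamma)\rho^2\nF y^2 .\qedhere
\end{align*}
\end{proof}

\section{Convergence Theory}\label{sec:conv}

In this section, $\rho=4\lambda$, $X^0=Y^0$ is the leading projection of $A$, and $\Lambda^0=0$. The matrix $A$ follows the SBM with partition matrix $P$. That is, the entries $A_{ij}$, $i\le j$, are independent, and $A_{ij}\sim{\rm Bernoulli}(\Psi_{uv})$ for $i\in S_u$, $j\in S_v$. We assume
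\begin{equation}\label{model}
\max_{u,v}\Psi_{uv}\le\kappa\,\lambda_{\min}(\Psi),\qquad\mu:=m\,\lambda_{\min}(\Psi)\ge C_0L^3 .
\end{equation}
Here $\kappa$ is fixed, and $C_0$ and $n$ are sufficiently large in terms of $K$ and $\kappa$. The constants $C$ depend only on $K$ and $\kappa$. The mean $\bar A=\mathbb EA$ satisfies $\bar A=P\bar AP\succeq\mu P$ and $\|\bar A\|\le C\mu$.

The proof has three parts. We first study the problem near $P$. We then show that the iterates are trapped once the multipliers are small. Last, we show that they reach this trap before any node can leave its community.

Closeness to $P$ is measured column by column, through $h(X)=\sqrt m\max_i\|(X-P)e_i\|$. Let $\mathcal D$ be the set of vectors $e_i-e_j$ with $i,j$ in the same group. Since $e_i-Pe_i$ is an average of such vectors and $\|Pe_i\|=m^{-1/2}$,
\begin{equation}\label{hd}
h(X)\le\sqrt m\max_{d\in\mathcal D}\|Xd\|+\nF{X-P}.
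\end{equation}

\begin{lemma}\label{geom}
Let $X\in\PK$, $\Delta=X-P$ and $h(X)\le h_*:=1/(6K^2)$. Then
\[
\nF\Delta\le\|\Delta\|_1\le4n\dist(X,\cB),\qquad\nF\Delta^2\le12K\,h(X)\dist(X,\cB).
\]
\end{lemma}
\begin{proof}
From $X^2=X$ we get $\Delta=P\Delta+\Delta P+\Delta^2$. Hence $|\Delta_{ij}|\le3h(X)/m$, and
\begin{equation}\label{blocks}
P\Delta P=-P\Delta^2P,\qquad P^\perp\Delta P^\perp=P^\perp\Delta^2P^\perp .
\end{equation}
In particular, each block sum satisfies $|\one_u^\top\Delta\one_v|\le m\nF\Delta^2$. The positive entries of $\Delta$ in diagonal blocks, and its negative entries in the other blocks, are entries of $X-\Pi X$. Thus
\[
\|\Delta\|_1\le2\|X-\Pi X\|_1+K^2m\nF\Delta^2\le2n\dist(X,\cB)+3K^2h(X)\|\Delta\|_1 .
\]
This proves the first claim. The second follows from $\nF\Delta^2\le3h(X)\|\Delta\|_1/m$.
\end{proof}

Lemma \ref{geom} also explains why stationarity is not enough. Fix any $A$ and any partition matrix $P'$. By the lemma, $P'$ is isolated in $\PK\cap\cB$. So a minimizer $Z$ of $F$ over a small closed neighborhood of $P'$ in $\PK$ tends to $P'$ as $\lambda\to\infty$. It is then a local minimizer and commutes with $2A-\nabla\phi(Z)$, a matrix of norm $o(\lambda)$. Hence $Z$ is the leading projection of $2A+4\lambda Z-\nabla\phi(Z)$, and $(Z,Z,\nabla\phi(Z))$ is a fixed point of \eqref{admm}.

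Next, we collect the probabilistic estimates. The last one uses the leave-one-out method of \cite{afwz}.

\begin{lemma}\label{conc}
With probability $1-o(1)$, the following hold with $\varepsilon=C\sqrt{L/\mu}$:
\[
\|A-\bar A\|\le\varepsilon\mu,\qquad\max_{i,v}|e_i^\top(A-\bar A)\one_v|\le\varepsilon\mu,\qquad h(X^0)\le\varepsilon .
\]
\end{lemma}
\begin{proof}
Put $N=A-\bar A$ and $\delta=\sqrt{L/\mu}$. By \cite[Theorem 5.2]{lr}, an adjacency matrix with independent edges of probability at most $\bar d/n$, where $\bar d=\Omega(\log n)$, is within $O(\sqrt{\bar d})$ of its mean in spectral norm with probability $1-o(1)$. Loops add at most $1$. Thus $\|N\|\le C\sqrt\mu\le C\delta\mu$. The second claim follows from Bernstein's inequality and a union bound.

Write $X=X^0$ and $\xi=(\sqrt m/\mu)\max_i\|XNe_i\|$. For $d\in\mathcal D$ we have $\bar Ad=0$, so $\frac\mu2\|Xd\|\le\|AXd\|=\|XNd\|$. The Davis--Kahan theorem gives $\nF{X-P}\le C\delta$. Hence $h(X)\le4\xi+C\delta$ by \eqref{hd}.

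Let $A^{(i)}$ be $A$ with row and column $i$ replaced by their means, and let $X^{(i)}$ be its leading projection. By the Davis--Kahan theorem again,
\[
\nF{X-X^{(i)}}\le\frac C\mu\nF{(A-A^{(i)})X}\le\frac C\mu\big(\|XNe_i\|+\|N\|\|Xe_i\|\big)\le\frac{C(\xi+\delta)}{\sqrt m}.
\]
In particular, $\max_j\|X^{(i)}e_j\|\le C(1+\xi)/\sqrt m$. The matrix $X^{(i)}$ is independent of $Ne_i$. Apply Bernstein's inequality to each vector of an orthonormal basis of its range. With probability $1-o(1)$, for all $i$,
\[
\|X^{(i)}Ne_i\|\le C\big(\sqrt{\mu L/m}+L\max_j\|X^{(i)}e_j\|\big).
\]
Since $\|XNe_i\|\le\|X^{(i)}Ne_i\|+\|N\|\nF{X-X^{(i)}}$, we obtain $\xi\le C\delta(1+\xi)$. Therefore $\xi\le C\delta$.
\end{proof}

The rest of this section is deterministic on this event, which does not involve $\lambda$. By \eqref{model}, $\varepsilon L\le C/\sqrt{C_0}$ is as small as we wish. Both $\|A\|$ and the row sums of $A$ are at most $C\mu$.

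\begin{lemma}\label{cert}
We have $\nF\hL\le C\varepsilon\mu$, $\gamma\ge3\mu/2$ and $\nF{\hX-P}^2\le CL/\lambda$. For $X\in\PK$ and $\Delta=X-P$,
\begin{align}
2\ip A\Delta&\le C\varepsilon\mu\dist(X,\cB)-\tfrac\mu2\nF\Delta^2,\label{up}\\
|\ip A\Delta|&\le C\mu\,(h(X)+\varepsilon)\dist(X,\cB)\qquad\text{if }h(X)\le h_*.\label{two}
\end{align}
\end{lemma}
\begin{proof}
By Lemma \ref{conc}, the entries of $A_1=P^\perp AP+PAP^\perp$ are at most $4\varepsilon\mu/m$ in absolute value. Hence $\Lambda'=2A_1+8\varepsilon\mu(2P-J/m)$ has no entry of the wrong sign, and $\nF{\Lambda'}\le16K\varepsilon\mu$. The matrix $2A-\Lambda'$ commutes with $P$ and is within $C\varepsilon\mu$ of $2\bar A$ in spectral norm. So its leading projection is $P$, its gap is at least $\mu$, and $D(\Lambda')=0$.

By \eqref{hat}, $\nF\hL^2+4\lambda D(\hL)\le\nF{\Lambda'}^2$. The first three claims follow from this, Weyl's inequality and Lemma \ref{dual}. Inequality \eqref{up} follows from \eqref{curv} and $\ip{\Lambda'}{\Pi X-P}\le0$. Finally, \eqref{blocks} gives $|\ip A\Delta|\le\|A\|\nF\Delta^2+4\varepsilon\mu\|\Delta\|_1/m$, and Lemma \ref{geom} yields \eqref{two}.
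\end{proof}

We now turn to the iterates. Put $U^k=\Lambda^k/\rho$, $\Delta^k=X^k-P$, $h_k=h(X^k)$ and, for $k\ge1$,
\[
r_k^2=\nF{U^k}^2+\nF{2U^k-U^{k-1}}^2 .
\]
For $k\ge1$ we have $X^k-Y^k=U^k-U^{k-1}$ and $Y^k-\Pi Y^k=2U^k$. Direct substitution gives
\begin{gather}
\nF{X^k-Y^k}\le\sqrt2\,r_k,\qquad\dist(X^k,\cB)\le\sqrt2\,r_k,\label{rd}\\
W^k/\rho=X^k+B^k,\qquad B^k:=2A/\rho-(2U^k-U^{k-1}),\label{WB}\\
\mathcal L_\rho(X^k,Y^k,\Lambda^k)=F(P)+\tfrac\rho2r_k^2-2\ip A{\Delta^k}.\label{lag}
\end{gather}
The first step has $X^1=X^0$ and $U^1=\frac13(X^0-\Pi X^0)$. Hence $h_1\le\varepsilon$ and $r_1\le\nF{\Delta^1}\le\sqrt K\varepsilon$.

\begin{lemma}\label{trap}
Let $\rho\ge\mu/2$. Then $r_k\le C\varepsilon$ for all $k\ge1$. Moreover, there is $c_1=c_1(K,\kappa)\in(0,h_*]$ with the following property. If $\rho r_T\le c_1\mu$ and $h_T+\varepsilon\le c_1$ for some $T\ge1$, then $\gap(W^k)\ge\rho$ for all $k\ge T$.
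\end{lemma}
\begin{proof}
Let $1\le j\le k$ and $h_j\le h_*$. The quantity \eqref{lag} is nonincreasing. Using \eqref{up} at time $k$ and \eqref{two} at time $j$, we get
\[
\tfrac\rho2r_k^2+\tfrac\mu2\nF{\Delta^k}^2\le\tfrac\rho2r_j^2+C\mu(h_j+\varepsilon)r_j+C\varepsilon\mu r_k .
\]
By Young's inequality,
\[
\rho^2r_k^2+\rho\mu\nF{\Delta^k}^2\le C\rho^2r_j^2+C\mu^2(h_j+\varepsilon)^2 .
\]
The choice $j=1$ gives $r_k\le C\varepsilon$. The choice $j=T$ gives $\rho r_k\le Cc_1\mu$ and $\nF{\Delta^k}\le Cc_1$. By \eqref{WB} and $\bar A=P\bar AP$, the matrix $W^k$ is then within $Cc_1\mu$ of $\rho X^k+2X^k\bar AX^k$ in spectral norm. On the range of $X^k$, the quadratic form of $\bar A$ is at least $\mu(1-\|\Delta^k\|)^2$. Thus $\gap(W^k)\ge\rho+2\mu-Cc_1\mu\ge\rho$ for small $c_1$.
\end{proof}

The next lemma is the main step. The Frobenius norm alone cannot keep the iterates near the right partition, since neighboring partition matrices are only $O(m^{-1/2})$ apart. We therefore compare pairs of columns. The same monotone function acts on every entry, so the penalty cannot by itself drive two columns apart.

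\begin{lemma}\label{reach}
Let $\rho\ge\mu/2$. Then the conditions of Lemma \ref{trap} hold for some $T\le1+\rho/\mu$.
\end{lemma}
\begin{proof}
Let $T\le\infty$ be the first $k\ge1$ with $\rho r_k\le c_1\mu$. For $1\le k<T$,
\begin{equation}\label{dom}
\mu/\rho\le Cr_k,\qquad\|B^k\|\le Cr_k .
\end{equation}
We prove by induction that $h_k\le C_1\varepsilon$ for $k\le T$. The constant $C_1\ge1$ is chosen at the end, and no other constant depends on it. Fix $N<T$ and assume the bound for $1\le k\le N$. Below, $k$ ranges over these values.

\emph{Step 1: a decreasing potential.} Apply \eqref{curv} to $W^k/\rho=Y^k-U^k+2A/\rho$, whose gap is at least $1-2\|B^k\|$. Add the identity $-\ip P{\Delta^{k+1}}=\frac12\nF{\Delta^{k+1}}^2$. This gives
\begin{equation}\label{glob}
\nF{\Delta^{k+1}}^2\le\ip{Y^k-P-U^k}{\Delta^{k+1}}+\chi_k,\qquad\chi_k=\|B^k\|\nF{\Delta^{k+1}}^2+\tfrac2\rho\ip A{\Delta^{k+1}}.
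\end{equation}
Since $P\in\cB$, we have $\ip{Y^{k+1}-P}{U^{k+1}}\ge2\nF{U^{k+1}}^2$. Also, $Y^{k+1}+U^{k+1}=X^{k+1}+U^k$. With \eqref{glob}, these facts yield
\[
\nF{Y^{k+1}-P}^2+5\nF{U^{k+1}}^2\le\nF{\Delta^{k+1}+U^k}^2\le\nF{Y^k-P}^2+\nF{U^k}^2+2\chi_k .
\]
Define $\Phi_k=\nF{Y^k-P}^2+3\nF{U^k}^2+r_k^2/4$. By \eqref{rd}, $\Phi_k$ is within constant factors of $\nF{\Delta^k}^2+r_k^2$. As $r_{k+1}^2\le6(\nF{U^{k+1}}^2+\nF{U^k}^2)$,
\[
\Phi_{k+1}\le\Phi_k-r_k^2/4-r_{k+1}^2/12+2\chi_k .
\]
We bound $\chi_k$. Optimality of $X^{k+1}$ gives $\frac12\nF{X^{k+1}-X^k}^2\le\ip{B^k}{X^{k+1}-X^k}$. This difference has rank at most $2K$, so $\nF{X^{k+1}-X^k}\le Cr_k$. Lemma \ref{geom} and $r_k\le C\varepsilon$ then give $\nF{\Delta^{k+1}}^2\le CC_1\varepsilon r_k$. By \eqref{up}, \eqref{rd} and \eqref{dom}, $\chi_k\le CC_1\varepsilon r_k^2+C\varepsilon r_kr_{k+1}$. For small $\varepsilon$ we conclude that
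\begin{equation}\label{dec}
\Phi_{k+1}\le\Phi_k-r_k^2/6,\qquad\nF{\Delta^{k+1}}^2\le C\Phi_1\le C\varepsilon^2 .
\end{equation}

\emph{Step 2: the sum of the $r_k$.} We use the finite-length argument familiar from \cite{abs}. Lemma \ref{geom} gives $\Phi_k\le C\min\{C_1\varepsilon r_k,\,n^2r_k^2\}$. By \eqref{dec},
\[
r_k\le\frac{6(\Phi_k-\Phi_{k+1})}{r_k}\le C\int_{\Phi_{k+1}}^{\Phi_k}\min\Big\{\frac{C_1\varepsilon}s,\frac n{\sqrt s}\Big\}\,ds .
\]
Sum over $k$, use $\Phi_1\le1$, and split the integral at $s=n^{-4}$. We obtain
\begin{equation}\label{sum}
\omega:=\sum_{k=1}^Nr_k\le C(C_1\varepsilon L+1/n).
\end{equation}

\emph{Step 3: pairs of columns.} Fix $d\in\mathcal D$. Put $x=X^{k+1}d$, $y=Y^kd$, $l=U^kd$ and $s_k=\|y+l\|$. Every entry of $U^k$ is the same nondecreasing function of the corresponding entry of $Y^k$. Hence $\ip yl\ge0$, and $\|y-l\|^2\le\|y\|^2+\|l\|^2\le s_k^2$.

The projection $X^{k+1}$ commutes with $W^k/\rho$, whose $K$ largest eigenvalues are at least $1-\|B^k\|$. Therefore
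\[
(1-\|B^k\|)\|x\|^2\le d^\top X^{k+1}(W^k/\rho)d=\ip x{y-l}+\tfrac2\rho\ip x{X^{k+1}Ad}.
\]
Here $\|x\|\le2h_{k+1}/\sqrt m$, and Lemma \ref{conc} gives
\[
\|X^{k+1}Ad\|\le\|PAd\|+\|Ad\|_1\,h_{k+1}/\sqrt m\le C\mu(\varepsilon+h_{k+1})/\sqrt m .
\]
By \eqref{dom}, $\|x\|^2\le\ip x{y-l}+\zeta_k$, where $\zeta_k=Cr_k(h_{k+1}^2+\varepsilon^2)/m$. It follows that $\|x\|^2\le s_k^2+2\zeta_k$ and
\[
s_{k+1}^2=\|x+l\|^2\le\|l\|^2+2\ip xy-\|x\|^2+2\zeta_k\le s_k^2+2\zeta_k .
\]
Since $s_1=\|X^0d\|\le2\varepsilon/\sqrt m$, we get $\|X^{N+1}d\|^2\le4\varepsilon^2/m+2\sum_{k\le N}\zeta_k$. Together with \eqref{hd} and \eqref{dec}, this shows
\[
h_{N+1}^2\le C_2\varepsilon^2+C_2\,\omega\Big(\varepsilon^2+\max_{k\le N+1}h_k^2\Big),
\]
where $C_2$ does not depend on $C_1$.

Choose $C_1^2=2C_2+1$. Then take $C_0$ and $n$ so large that \eqref{sum} gives $\omega\le\min\{c_1,1/(2C_2)\}$. If $h_{N+1}>C_1\varepsilon$, the maximum above is $h_{N+1}^2$, and the inequality gives $h_{N+1}^2\le C_1^2\varepsilon^2$, a contradiction. This completes the induction.

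Finally, $Nc_1\mu/\rho\le\omega\le c_1$ for every $N<T$. So $T\le1+\rho/\mu$, and $h_T+\varepsilon\le(C_1+1)\varepsilon\le c_1$.
\end{proof}

We can now identify the limit of the algorithm and its rate.

\begin{theorem}\label{thm1}
Assume \eqref{model}. With probability $1-o(1)$, the following holds simultaneously for all $\lambda>0$. Problem \eqref{prob} has a unique global minimizer $\hX$, and $\nF{\hX-P}^2\le CL/\lambda$. The iterates \eqref{admm}, with $\rho=4\lambda$ and the spectral initialization, converge linearly to $(\hX,\hX,\nabla\phi(\hX))$. For every $k\ge0$,
\[
\nF{X^k-\hX}^2\le C\theta^k,\qquad\theta=\max\Big\{\frac{4\lambda}{4\lambda+\mu},\frac15\Big\}.
\]
If $\lambda\ge CnL$, rounding $X^k$ gives the true communities for all $k\ge C(1+\lambda/\mu)L$.
\end{theorem}
\begin{proof}
The claims on $\hX$ follow from Lemmas \ref{dual} and \ref{cert}. We apply Lemma \ref{contract} with $\Gamma=\rho+\mu$. If $\rho<\mu/2$, then $\gamma\ge\Gamma$, and the lemma applies from $T=0$ on. Otherwise, by Lemmas \ref{trap} and \ref{reach}, it applies from some $T\le1+\rho/\mu$ on. In both cases $E_T\le C\Gamma^2$, and $\theta^{-T}\le5(1+\mu/\rho)^{\rho/\mu}\le5e$. Hence $E_k\le C\Gamma^2\theta^k$ for $k\ge T$, which proves convergence and the bound for $k>T$. For $k\le T$, use $\nF{X^k-\hX}^2\le2K$. Under the conditions of the last claim, $\nF{X^k-P}^2<1/(8m)$.
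\end{proof}

\section{Community Detection at the Recovery Threshold}

In this section, we consider sparser graphs and determine for which $\rho$ the initialization matters. Let $G$ be the adjacency matrix of the balanced SBM with $\Psi_{uu}=aL/m$ and $\Psi_{uv}=bL/m$ for $u\ne v$, where $a>b>0$ are fixed. Exact recovery is impossible if $\sqrt a-\sqrt b<1$ \cite{as,hwx}. We run \eqref{admm} on
\[
A=G+cJ,\qquad c\ge\lambda/n .
\]
This shift changes $F$ by the same amount at every partition matrix.

Put $\bar e=n^{-1/2}(1,\dots,1)^\top$, $Q=P-\bar e\bar e^\top$ and $f_{uv}=\one_u-\one_v$. For $i\in S_u$ and $v\ne u$, define the \emph{margin} $z_{iv}=(Gf_{uv})_i$. Let $N_{uv}(t)$ be the number of $i\in S_u$ with $z_{iv}\le tL$.

First, we bound $\gamma$ in terms of these counts. The trial multiplier has rank-one blocks, like the semidefinite certificate in \cite{pw}. One certificate is not enough here, because $\gamma$ is the gap of the particular multiplier $\hL$. We locate $\hL$ by matching upper and lower bounds.

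\begin{lemma}\label{gaplem}
Fix constants $0<t<t'\le\sigma$ and $\sigma'\ge0$. Let $P$ be any partition matrix and $G$ any symmetric matrix such that, for all $u\ne v$,
\begin{itemize}
\item[(i)] $\|G-\sigma LP-\sigma'L\bar e\bar e^\top\|=O(\sqrt L)$, and all margins are $O(L)$ in absolute value;
\item[(ii)] $\lambda N_{uv}(t)\le n$;
\item[(iii)] $\lambda N_{uv}(t')\ge nL^2$, unless $t'=\sigma$.
\end{itemize}
Then for large $n$, uniformly in $\lambda$ and $c\ge\lambda/n$, the matrix $A=G+cJ$ has
\[
\gamma\ge\big(2t-9\sqrt{K\sigma(t'-t)}\big)L,\qquad D(\hL)=O(L^2/\lambda).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a trial multiplier.} Let $\delta=(\sigma-t)L$. For $i\in S_u$ and $v\ne u$, put
\[
\xi_{iv}=\max\{z_{iv}-tL,0\},\qquad w_{iu}=\tfrac{K-1}K\min_{v'\ne u}\xi_{iv'},\qquad w_{iv}=\xi_{iv}-w_{iu}+\eta_{uv}.
\]
Here the $\eta_{uv}$ are the smallest nonnegative numbers for which the means $\bar w_{uv}=m^{-1}\sum_{i\in S_u}w_{iv}$ satisfy $\bar w_{uv}=\bar w_{vu}$. All the weights $w$ are nonnegative.

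By (i), the root mean square of $z_{iv}-\sigma L$ over $i\in S_u$ is $O(\sqrt L)$. The same then holds for $\xi_{iv}-\delta$ and $w_{iu}-\frac{K-1}K\delta$. Hence $\eta_{uv}=O(\sqrt L)$, and the same bound holds for $w_{iv}-\delta/K$. Define
\[
\Lambda'_{ij}=\pm\frac{2w_{iv}w_{ju}}{m\bar w_{uv}},\qquad i\in S_u,\ j\in S_v,
\]
with the plus sign exactly when $u=v$. No entry has the wrong sign. The entries of $Q$ are $(K-1)/(Km)$ within groups and $-1/(Km)$ between groups, so $\nF{\Lambda'-2\delta Q}=O(\sqrt L)$.

Let $M=2G-\Lambda'$ and $R=P^\perp MQ$. For $i\in S_u$,
\[
(Mf_{uv})_i=2(z_{iv}-w_{iu}-w_{iv})=2\min\{z_{iv},tL\}-2\eta_{uv}.
\]
This is constant on $S_u$, except at no more than $n/\lambda$ nodes, where it differs by $O(L)$. The vector $Rf_{uv}$ is $Mf_{uv}$ centered within groups, so $\sum_{i\in S_u}(Rf_{uv})_i^2=O(nL^2/\lambda)$. Each row of $R$ has the form $m^{-1}\sum_vx_v\one_v^\top$ with $\sum_vx_v=0$. For a row $i\in S_u$, its squared norm is at most $m^{-1}\sum_v(x_u-x_v)^2=m^{-1}\sum_{v\ne u}(Rf_{uv})_i^2$. Therefore $\nF R^2=O(L^2/\lambda)$.

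In spectral norm, $M$ is within $O(\sqrt L)$ of $2tLQ+2(\sigma+\sigma')L\bar e\bar e^\top$. Hence $\|P^\perp M\bar e\|=O(\sqrt L)$, and $PMP+P^\perp MP^\perp$ has leading projection $P$ and gap at least $tL$. For $X\in\PK$ and $\Delta=X-P$, we have $\ip J\Delta=-n\|\Delta\bar e\|^2$. So \eqref{curv} gives
\begin{align*}
\ip{2A-\Lambda'}\Delta&\le-\tfrac{tL}2\nF\Delta^2+2\nF R\nF\Delta-2cn\|\Delta\bar e\|^2+2\|P^\perp M\bar e\|\|\Delta\bar e\|\\
&\le\frac{2\nF R^2}{tL}+\frac{\|P^\perp M\bar e\|^2}{2cn}=O(L/\lambda).
\end{align*}
Thus $D(\Lambda')=O(L/\lambda)$. Comparing $\hL$ with $\Lambda'$ in \eqref{hat}, we find
\begin{equation}\label{upper}
\nF\hL^2\le4(K-1)\delta^2+O(L^{3/2}),\qquad D(\hL)=O(L^2/\lambda).
\end{equation}

\emph{Step 2: a matching lower bound.} Suppose $t'<\sigma$. Redefine $M=2G-\hL$ and $R=P^\perp MQ$, so that $\|M\|\le C_3L$ for a constant $C_3$. Put $\Omega=R-R^\top$. The curve $X(s)=\exp(s\Omega)P\exp(-s\Omega)$ lies in $\PK$, and $X(s)\bar e=\bar e$ because $\Omega\bar e=0$. The function $\ip M{X(s)}$ has derivative $2\nF R^2$ at $0$. Its second derivative is at most $4\|M\|\nF\Omega^2\le8C_3L\nF R^2$ in absolute value. Taking $s=1/(4C_3L)$ gives $D(\hL)\ge\nF R^2/(4C_3L)$. Hence $\nF R^2=O(L^3/\lambda)$.

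Let $\omega_i$ be the sum of $|\hL_{ij}|$ over the entries of the wrong sign in row $i$. Then $\sum_i\omega_i\le mD(\hL)=O(nL^2/\lambda)$. Let $\nu_{uv}=m^{-1}\one_u^\top Mf_{uv}$. For every $i\in S_u$,
\[
\nu_{uv}=(Mf_{uv})_i-(Rf_{uv})_i\le2z_{iv}+\omega_i+|(Rf_{uv})_i|.
\]
Average this over the nodes with $z_{iv}\le t'L$, of which there are at least $nL^2/\lambda$. The Cauchy--Schwarz inequality gives $\nu_{uv}\le2t'L+O(\sqrt L)$. Now $\sum_{u\ne v}\nu_{uv}=K\ip MQ$, and $\ip GQ=(K-1)\sigma L+O(\sqrt L)$. Therefore
\begin{equation}\label{lower}
\ip\hL Q\ge2(K-1)(\sigma-t')L-O(\sqrt L).
\end{equation}

\emph{Step 3: the gap.} If $t'<\sigma$, then \eqref{upper} and \eqref{lower} give
\[
\nF{\hL-2\delta Q}^2\le8(K-1)(\sigma-t)(t'-t)L^2+O(L^{3/2}).
\]
If $t'=\sigma$, then \eqref{upper} alone gives this with $16$ in place of $8$. In both cases $2A-\hL$ is within $4\sqrt{K\sigma(t'-t)}L+O(\sqrt L)$ of $2tLQ+2(cn+(\sigma+\sigma')L)\bar e\bar e^\top$ in spectral norm. The latter matrix has gap $2tL$, and Weyl's inequality finishes the proof.
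\end{proof}

Next, we count small margins in the SBM. Define
\[
\mathcal I(t)=a+b-\sqrt{t^2+4ab}+t\log\frac{t+\sqrt{t^2+4ab}}{2a}.
\]
On $[0,a-b]$, this function decreases strictly from $(\sqrt a-\sqrt b)^2$ to $0$.

\begin{lemma}\label{count}
Fix $t\in(0,a-b)$. With probability $1-o(1)$, for all $u\ne v$, we have $N_{uv}(t)=0$ if $\mathcal I(t)>1$, and $N_{uv}(t)=n^{1-\mathcal I(t)+o(1)}$ if $\mathcal I(t)<1$.
\end{lemma}
\begin{proof}
A margin is a difference of independent binomials, and $L^{-1}\log\mathbb E\exp(sz_{iv})\to a(e^s-1)+b(e^{-s}-1)$. The Legendre transform of this limit is $\mathcal I$. By the G\"artner--Ellis theorem, $\pi:=\Pr(z_{iv}\le tL)=n^{-\mathcal I(t)+o(1)}$. The first claim follows by a union bound.

For distinct $i,j\in S_u$, the margins $z_{iv}$ and $z_{jv}$ are independent given $G_{ij}$. Put $p=aL/m$ and $\pi_x=\Pr(z_{iv}\le tL\mid G_{ij}=x)$, so that $\pi_1\le\pi_0\le\pi/(1-p)$. The covariance of the two indicators is $p(1-p)(\pi_0-\pi_1)^2=o(\pi^2)$. Chebyshev's inequality gives the second claim.
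\end{proof}

Finally, we obtain the sharp threshold for $\rho$.

\begin{theorem}\label{thm2}
Let $\sqrt a-\sqrt b>1$, and let $t^*\in(0,a-b)$ solve $\mathcal I(t^*)=1$. Fix $r>0$. With probability $1-o(1)$, the following holds simultaneously for all $\lambda>0$ and $c\ge\lambda/n$. Problem \eqref{prob} with $A=G+cJ$ has a unique global minimizer $\hX$, and $\nF{\hX-P}^2=O(L/\lambda)$. Moreover:
\begin{itemize}
\item[(a)] If $r<t^*$ and $0<\rho\le2rL$, the iterates \eqref{admm} converge linearly to $(\hX,\hX,\nabla\phi(\hX))$ from every initialization.
\item[(b)] If $r>t^*$ and $\lambda\ge nL^2$, then \eqref{prob} has a local minimizer $Z\ne\hX$ that rounds to a wrong partition, and $(Z,Z,\nabla\phi(Z))$ is a fixed point of \eqref{admm} for every $\rho\ge2rL$.
\end{itemize}
\end{theorem}
\begin{proof}
By \cite[Theorem 5.2]{lr} and the Chernoff bound for the degrees, condition (i) of Lemma \ref{gaplem} holds with probability $1-o(1)$ for $\sigma=a-b$ and $\sigma'=Kb$.

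Fix $t_0\in(0,t^*)$ and a small $\epsilon>0$. Take a grid $t_0<t_1<\dots<t_\ell=\sigma$ of mesh at most $\epsilon$ that avoids $t^*$, and apply Lemma \ref{count} at $t_0,\dots,t_{\ell-1}$. Given $\lambda$, let $j<\ell$ be the largest index for which (ii) holds with $t=t_j$. It exists because $N_{uv}(t_0)=0$. Put $t'=t_{\min\{j+2,\ell\}}$. If $j+2<\ell$, then $\lambda\max_{u,v}N_{uv}(t_{j+1})>n$. In that case $\mathcal I(t_{j+2})<\mathcal I(t_{j+1})<1$, so
\[
\min_{u,v}N_{uv}(t_{j+2})\ge L^2\max_{u,v}N_{uv}(t_{j+1})>nL^2/\lambda .
\]
Thus (iii) holds. Only finitely many pairs $(t,t')$ occur, so Lemma \ref{gaplem} gives $\gamma\ge(2t_0-9\sqrt{2K\sigma\epsilon})L$ uniformly in $\lambda$ and $c$. Lemma \ref{dual} proves the claims on $\hX$. If $r<t^*$, choose $t_0>r$ and $\epsilon$ so small that this bound exceeds $2rL$. Lemma \ref{contract} with $\Gamma=\gamma$ then proves (a).

For (b), fix a new small $\epsilon>0$. By Lemma \ref{count}, all margins exceed $(t^*-\epsilon)L$, and $N_{uv}(t^*+\epsilon)\to\infty$. For each ordered pair $u\ne v$, choose a node of $S_u$ whose margin toward $v$ is at most $(t^*+\epsilon)L$, and move it to group $v$. We choose these nodes to be distinct. The new partition is balanced, and its matrix $P'$ satisfies $\nF{P'-P}=O(n^{-1/2})$.

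Consider the margins of $G$ relative to the new partition. Those of unmoved nodes change by $O(1)$. A node $i$ moved from $u$ to $v$ has margin $-z_{iv}+O(1)$ toward $u$, and $z_{iv'}-z_{iv}+O(1)$ toward any other group $v'$. So, for every ordered pair of groups, the smallest margin is within $\epsilon L+O(1)$ of $-t^*L$.

Let $\mathcal N=\{Z\in\PK:\nF{Z-P'}^2\le1/(n\sqrt L)\}$. For $Z\in\mathcal N$, replacing $G$ by $G+rLZ$ raises each margin by $rL+O(L^{3/4})$. Hence Lemma \ref{gaplem} applies to $P'$ and $G+rLZ$ with
\[
\sigma=a-b+r,\qquad t=r-t^*-2\epsilon,\qquad t'=r-t^*+2\epsilon .
\]
Indeed, the counts vanish at $t$, they are at least $1$ at $t'$, and $\lambda\ge nL^2$. For small $\epsilon$, the resulting gap is at least a positive constant times $L$. By Lemma \ref{dual}, problem \eqref{prob} with $A+rLZ$ in place of $A$ has a unique minimizer $\hX_Z$, and $\nF{\hX_Z-P'}^2=O(1/(nL))$. In particular, $\hX_Z$ is interior to $\mathcal N$ relative to $\PK$.

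Now let $Z$ minimize $F$ over $\mathcal N$. Since $\hX_Z$ minimizes $F(X)+rL\nF{X-Z}^2$ over $\PK$,
\[
F(\hX_Z)+rL\nF{\hX_Z-Z}^2\le F(Z)\le F(\hX_Z).
\]
Thus $Z=\hX_Z$ is a local minimizer of $F$. It rounds to the partition of $P'$, whereas $\hX$ rounds to that of $P$. By Lemma \ref{dual}, $Z$ is the unique leading projection of $2A+2rLZ-\nabla\phi(Z)$. This remains true after adding $(\rho-2rL)Z$, so $(Z,Z,\nabla\phi(Z))$ is a fixed point of \eqref{admm}.
\end{proof}

\end{document}
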